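\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\WW}{\mathfrak{W}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\HH}{\mathsf{H}}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\TC}{TC}
\newcommand{\step}[1]{\par\medskip\noindent\textit{#1}\par\nopagebreak\smallskip}

\begin{document}
\title{Arbitrarily Varying Wiretap Channel: Uncomputability of the Secrecy Capacity with a Secret Key}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider arbitrarily varying wiretap channels whose legal users share a key of rate $g$, hidden from both the jammer and the eavesdropper. We prove that, for every fixed rational $g>0$, no algorithm computes the secrecy capacity from the channel. This holds already for classical channels with rational transition probabilities, two states and a non-symmetrizable legal link; the finite alphabets are part of the input. If $g$ is also part of the input, no algorithm approximates the capacity within any constant. Both results carry over to the largest rate achievable without a key when information may leak at rate $g$. We also show that the formula $\min\{C_s+g,C\}$, which has been stated for the key-assisted capacity, is false in general.
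\end{abstract}

\tableofcontents

\section{Introduction}

A communication system can be attacked in two ways. A jammer tries to prevent the message from arriving, and an eavesdropper tries to read it. A shared secret key protects against both: it randomizes the code, and it encrypts a part of the message. We ask how much secure communication a key of a given rate makes possible when both attacks take place together.

The model for jamming is the arbitrarily varying channel of \cite{BBT}, whose state may change with every use. By \cite{Ahl}, its deterministic capacity is zero or equal to its randomness assisted capacity. By \cite{CN}, it is zero exactly for symmetrizable channels. Classical-quantum channels are treated in \cite{AB}.

The model for eavesdropping is the wiretap channel of \cite{Wyn}. For classical channels, \cite{CK} gives a single-letter description of the whole tradeoff between rate and equivocation. Single-letter formulas for the secrecy capacity with a key are due to \cite{Yam} in the degraded case and to \cite{KL} in general. Thus, for classical channels and a key of positive rate, the capacity can be computed when only one of the two attacks is present.

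For both attacks together, multi-letter formulas for the secrecy capacity without a key were obtained in \cite{WNB} for classical channels and in \cite{BCDN1} and \cite{BCDN2} for classical-quantum channels. Secret keys were added to the classical model in \cite{NWB}, and to the classical-quantum model by Boche, Cai, Deppe and N\"otzel in \cite{BCDN}, which is the starting point of this work. For a non-symmetrizable legal link, Corollary 4.2 of \cite{BCDN} states that a key of rate $g$ yields the capacity
\begin{equation}\label{claimed}
\min\{C_s+g,\;C\}\text{ ,}
\end{equation}
where $C_s$ is the secrecy capacity without a key and $C$ is the capacity of the legal link. We will see that (\ref{claimed}) is false in general, because one input distribution has to serve both terms. For classical channels it is easy to write down a correct multi-letter expression. The question is whether it can be turned into a formula that can be evaluated.

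We prove that it cannot. For every fixed rational $g>0$, the key-assisted secrecy capacity is not a computable function of the channel, and it cannot even be approached from above by an algorithm. Classical channels with rational transition probabilities and two states suffice. It follows that no effective formula describes this capacity for all classical channels, and hence none does for all classical-quantum channels. The same is true for the rate-equivocation tradeoff without a key. The alphabets in our construction are finite but not bounded. We do not exhibit a single channel whose capacity is an uncomputable number, and we make no claim about $g=0$.

Deterministic capacities under jamming are discontinuous, which obstructs computation when channels are given by computable real numbers (cf.\ \cite{BSP}). Our result has a different cause, since our channels are given exactly and are not symmetrizable. Uncomputability has recently been shown for some classical networks, among them relay and interference channels (see the account of the work of Peng and others in \cite{Gau}). The work closest to ours in method is Xiao's proof that the quantum capacity is uncomputable \cite{Xiao}. Like \cite{Xiao}, we start from the undecidability of subgroup tests \cite{BCLV}, \cite{BCV}, and we let the correlations between channel uses describe permutations. Lemma \ref{rigid} below is a classical counterpart of the extraction of permutations in Sections 5 and 6 of \cite{Xiao} and uses the same tools: entropies at varying sampling densities, conditional covariance matrices, and the fourth-order term of the binary entropy.

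As observed in \cite{Xiao}, a difference of two output entropies is additive for classical channels, so that construction needs noncommuting states. We use three classical entropies instead. This raises a difficulty which is special to jamming. The three entropies belong to constant state sequences, whereas the jammer may mix the states, and mixing destroys the advantage of the relevant codes. We construct a channel on which an optimal use of the key makes mixing harmless.

\medskip
The definitions and two preparatory lemmas are in Section \ref{defs}.

In Section \ref{sampling} we prove an undecidability result for an auxiliary model, which we call a sampling channel.

Section \ref{main} contains the main result, Theorem \ref{mainthm}.

In Section \ref{further} we treat other code concepts, give the counterexample to (\ref{claimed}), and draw consequences for approximation.

\section{Basic Definitions and Coding Scenarios}\label{defs}

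Logarithms are to base $2$, $h$ is the binary entropy, $[n]:=\{1,\dots,n\}$, and $P(\mathbf{A})$ is the set of probability distributions on a finite set $\mathbf{A}$.

\begin{definition}
An arbitrarily varying classical-quantum wiretap channel is a finite family $\WW=\{(W_t,V_t):t\in\theta\}$ of pairs of maps from a finite alphabet $\mathbf{A}$ to density operators on finite-dimensional spaces. For a state sequence $t^n$, the legal receiver obtains the output of $W_{t_1}\otimes\dots\otimes W_{t_n}$, and the eavesdropper obtains the output $Z_{t^n}$ of $V_{t_1}\otimes\dots\otimes V_{t_n}$. The legal link is symmetrizable if there are $\tau(\cdot|a)\in P(\theta)$ with $\sum_t\tau(t|a)W_t(a')=\sum_t\tau(t|a')W_t(a)$ for all $a,a'\in\mathbf{A}$.

We call $\WW$ classical if all $W_t(a)$ and $V_t(a)$ are diagonal, so that $W_t$ and $V_t$ are stochastic matrices. By $\mathfrak{C}$ we denote the set of classical channels with rational entries, $\theta=\{1,2\}$, and a non-symmetrizable legal link.
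\end{definition}

\begin{definition}\label{keydef}
Let $g>0$. An $(n,J_n)$ code with key rate $g$ consists of a stochastic encoder $[J_n]\to P(\mathbf{A}^n)$ and a decoding measurement for each of $\lfloor 2^{ng}\rfloor$ key values. The message $M$ and the key $K$ are uniform and independent. A rate $R$ is achievable if there are codes with $\liminf\frac1n\log J_n\geq R$ such that, uniformly in $t^n\in\theta^n$, the error probability averaged over $M$ and $K$ tends to zero and $I(M;Z_{t^n})\to0$. The supremum of the achievable rates is $C_{key}(\WW;g)$.
\end{definition}

This is the capacity of \cite{BCDN} for a constant key rate. The state sequence does not depend on $K$, and the eavesdropper does not obtain $K$. From now on all channels are classical.

Let $U$ be a finite random variable, jointly distributed with an input word of length $n$. For $q\in P(\theta^n)$ let $Y_q$ be the legal output when the state sequence is drawn independently according to $q$. We define
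\[I_B(U):=\min_{q\in P(\theta^n)}I(U;Y_q)\text{ ,}\qquad I_E(U):=\max_{t^n}I(U;Z_{t^n})\text{ ,}\]
\[C_n(\WW;g):=\frac1n\sup_U\min\bigl\{I_B(U),\;I_B(U)-I_E(U)+ng\bigr\}\text{ .}\]
The following lemma is proved by standard arguments.

\begin{lemma}\label{formula}
For classical $\WW$ and $g>0$ we have $C_{key}(\WW;g)=\sup_nC_n(\WW;g)$.
\end{lemma}

\begin{proof}
For codes achieving $R$ put $U=(M,K)$. Fano's inequality gives $I(U;Y_q)\geq I(M;Y_q|K)\geq nR-o(n)$. Moreover $I(U;Z_{t^n})\leq I(M;Z_{t^n})+ng$. This proves the converse.

For achievability we regard blocks as letters, so that $U$ refers to one letter. Let $0<R<\min\{I_B,I_B-I_E+g\}$, and choose $R'>0$ with $R+R'<I_B$ and $g+R'>I_E$. Draw independent words $u^n(\gamma,j,l)$ according to $P_U^n$, where the key $\gamma$, the message $j$ and a local random index $l$ have rates $g$, $R$ and $R'$. The sender passes $u^n(\gamma,j,l)$ letter by letter through the conditional distribution of the input given $U$.

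The receiver looks for the unique pair $(j,l)$ whose word has, with his output, an empirical mutual information above a fixed number in $(R+R',I_B)$. The joint type of the transmitted word and the output concentrates at the distribution of $(U,Y_q)$, where $q$ is the type of $t^n$. By the method of types, the expected error therefore tends to zero uniformly in $t^n$. The errors for different $\gamma$ are independent. By Hoeffding's inequality, their average is small except with doubly exponentially small probability.

For secrecy we use the soft covering lemma (cf.\ \cite[Section VII]{Cuff}): the output distribution induced by $J$ independent random words has expected total variation distance at most $\Pr[\imath>a]+\sqrt{2^a/J}$ from its mean, where $\imath$ is the information density and $a$ is arbitrary. Here $\imath$ is a sum of $n$ independent bounded terms with means at most $I_E$. Hence for fixed $j$ and $t^n$, and with averaging over $(\gamma,l)$, the expected distance is exponentially small. The distances for different $j$ are independent, so their average exceeds its expectation by $2^{-nR/4}$ only with doubly exponentially small probability. A union bound over $t^n$ and the continuity of entropy complete the proof.
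\end{proof}

For a random string $w$ of $k$ bits, the \emph{deficiency} is $\df(w|E):=k-H(w|E)$. We have $\df(w,w')\geq\df(w)+\df(w')$ and $\df(w|E)=\df(w)+I(w;E)$. A surjective affine map does not increase the deficiency.

A \emph{mask} $S_s$ of density $s$ contains each element of $[n]$ independently with probability $s$. Masks are independent of the data, and all entropies of masked strings are conditional on the masks. For every set function $f$,
\begin{equation}\label{russo}
(1-s)\frac{d}{ds}\E f(S_s)=\sum_i\E\bigl[f(S_s\cup\{i\})-f(S_s)\bigr]\text{ .}
\end{equation}
The resulting identities for entropies are well known (cf.\ \cite{AKB}, \cite{Mon}).

\begin{lemma}\label{mask}
Let $w\in\F^n$ and $E$ be random variables, and let $\phi(s):=H(w_{S_s}|E)$. Then
\begin{align*}
(1-s)\phi'(s)&=\sum_iH(w_i|w_{S_s},E)\text{ ,}\\
-(1-s)^2\phi''(s)&=\sum_{i\neq j}I(w_i;w_j|w_{S_s},E)\text{ .}
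\end{align*}
In particular $\phi$ is concave. If $|\phi(s)-s\phi_1|\leq\epsilon$ for some number $\phi_1$ and all $s$, then $|\phi'(s)-\phi_1|\leq2\epsilon/s$ for $0<s\leq\frac12$.
\end{lemma}

\begin{proof}
Apply (\ref{russo}) twice. The last claim follows from $\frac{\phi(1)-\phi(s)}{1-s}\leq\phi'(s)\leq\frac{\phi(s)}{s}$.
\end{proof}

\section{Uncomputability}

\subsection{Sampling Channels}\label{sampling}

We first consider a problem about entropies alone. It will be turned into a coding problem in Section \ref{main}.

Let $u$ be uniform on $\F^n$ and let $v$ be a rearrangement of $u$. For independent masks $S_s$ and $S'_r$ we then have $H(u_{S_s},v_{S'_r})=(s+r-sr)n$. We need a robust converse.

\begin{lemma}\label{rigid}
For every $\zeta>0$ there is an $\epsilon>0$ such that the following holds for all $n$. Let $u,v\in\F^n$ be random with
\begin{equation}\label{bilinear}
\bigl|H(u_{S_s},v_{S'_r})-(s+r-sr)n\bigr|\leq\epsilon n\quad\text{for all }s,r\in[0,1]\text{ .}
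\end{equation}
Then there are a random variable $F$ and a permutation $\sigma$ of $[n]$, determined by $F$, with $I(F;u,v)\leq\zeta n$ and $H(v+u\circ\sigma\,|\,F)\leq\zeta n$.
\end{lemma}

\begin{proof}
Let $\tau>0$ be small, $\epsilon:=\tau^{16}$ and $\beta:=\tau^{1/4}$. All constants in $O(\cdot)$ are absolute. Let $\tilde u$ arise from $u$ by flipping each bit independently with probability $\tau^6$. With three independent masks, of which $S^0$ has density $\tau^2$, we put
\[F=F_{s,r}:=(u_{S^0},\tilde u_{S_s},v_{S'_r})\text{ ,}\qquad s\in[0,\tau]\text{ ,}\quad r\in[\tau^2,2\tau^2]\text{ .}\]
The masks are part of $F$. On average $F$ reveals $O(\tau)n$ bits, so $I(F;u,v)=O(\tau)n$. By $\bar\E$ we denote the expectation over $F$ and over uniformly chosen $s$ and $r$.

\step{i) The Bits Within Each String Are Almost Uncorrelated}

Fix $s$, and apply Lemma \ref{mask} to $\phi(r)=H(v_{S'_r}|u_{S^0},\tilde u_{S_s})$. The flips have entropy $nh(\tau^6)=O(\tau^5)n$, so (\ref{bilinear}) gives $\phi(r)=r(1-s)(1-\tau^2)n\pm O(\tau^5)n$ on $[0,1]$. Thus $\phi'(r)=(1-s)(1-\tau^2)n\pm O(\tau^3)n$ on $[\tau^2,2\tau^2]$. We obtain
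\begin{equation}\label{marg}
\sum_i\bigl(1-H(v_i|F_{s,r})\bigr)=sn\pm O(\tau^2)n\text{ ,}
\end{equation}
and, integrating $\phi''$, we see that the average of $\sum_{i\neq i'}I(v_i;v_{i'}|F)$ over $r$ is $O(\tau)n$.

Now fix $r$, and write $\TC(w|E):=\sum_jH(w_j|E)-H(w|E)\geq0$. For $\phi(s)=H(u_{S_s}|v_{S'_r})$, Lemma \ref{mask} and (\ref{bilinear}) give
\[\TC(u|F_{0,r})=(1-\tau^2)\phi'(\tau^2)-\phi(1)+\phi(\tau^2)=O(\tau^{14})n\text{ .}\]
By data processing, the same bound holds for $\TC(\tilde u|F_{0,r})$. By Lemma \ref{mask},
\[(1-s)\frac{d}{ds}\TC(\tilde u|F_{s,r})=-\sum_{j\neq j'}I(\tilde u_j;\tilde u_{j'}|F_{s,r})\text{ ,}\]
so the average of the last sum over $s$ is $O(\tau^{13})n$.

We now identify bits with signs $\pm1$ and condition on a value of $F$. Let $m_i$ be the mean of $v_i$. For $j\notin S_s$, the variance of $\tilde u_j$ is at least $\tau^6$; let $z_j$ be $\tilde u_j$ normalized to mean $0$ and variance $1$. Below, $j$ ranges over these indices only. Let
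\[\begin{pmatrix}A&Q\\Q^T&B\end{pmatrix}\]
be the covariance matrix of $(v,z)$, and let $\alpha$ be the sum of the squared off-diagonal entries of $A$ and $B$. By Pinsker's inequality, the squared covariance of two signs is at most $2\ln2$ times their mutual information. Hence $\bar\E\alpha=O(\tau)n$.

Call an index $i$ or $j$ \emph{bad} if the mean of $v_i$, respectively $\tilde u_j$, exceeds $\beta$ in absolute value, or if its row of $A$, respectively $B$, has an off-diagonal entry of absolute value at least $\frac12$. Call a pair $(i,j)$ \emph{good} if neither index is bad. The power series of $h$ gives
\begin{equation}\label{series}
\frac{m^2}{2}\leq1-h\Bigl(\frac{1+m}{2}\Bigr)\leq f(m):=\frac{3m^2+m^4}{4}\leq m^2\qquad(|m|\leq1)\text{ .}
\end{equation}
Since $\df(v|F)$ and $\df(\tilde u|F)$ are $O(\tau)n$, the expected number of bad indices is $O(\tau/\beta^2)n=O(\beta^2)n$.

For index sets $\mathsf I,\mathsf J$, a Gram representation of the covariance matrix and the Cauchy--Schwarz inequality give, with the Frobenius norm,
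\[\|Q_{\mathsf I\times\mathsf J}\|^2\leq\|A_{\mathsf I\times\mathsf I}\|\,\|B_{\mathsf J\times\mathsf J}\|\leq\sqrt{(|\mathsf I|+\alpha)(|\mathsf J|+\alpha)}\text{ .}\]
Therefore
\begin{equation}\label{frob}
\bar\E\sum_{i,j}Q_{ij}^2\leq(1+O(\tau))n\text{ ,}\qquad\bar\E\sum_{(i,j)\text{ not good}}Q_{ij}^2=O(\beta)n\text{ .}
\end{equation}

\step{ii) The Correlation Between the Strings Lies on a Matching}

By (\ref{marg}) and (\ref{series}), $\sum_i\E f(m_i)$ is $O(\tau^2)n$ at $s=0$ and at least $(\tau-O(\tau^2))n$ at $s=\tau$. Revealing the binary variable $\tilde u_j$ changes $m_i$ into $m_i+Q_{ij}z_j$. Thus (\ref{russo}) yields
\[\bar\E\sum_{i,j}\bigl(\E[f(m_i+Q_{ij}z_j)|F]-f(m_i)\bigr)\geq(1-O(\tau))n\text{ .}\]
Each summand is $O(Q_{ij}^2)$, since $f''$ is bounded on $[-1,1]$. For a good pair we have $|m_i|\leq\beta$ and $|z_j|\leq1+O(\beta)$, and expanding $f$ bounds the summand by
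\[Q_{ij}^2-\tfrac14Q_{ij}^2(1-Q_{ij}^2)+O(\beta)Q_{ij}^2\text{ .}\]
Together with (\ref{frob}) this gives
\[\bar\E\sum_{\text{good}}Q_{ij}^2\geq(1-O(\beta))n\text{ ,}\qquad\bar\E\sum_{\text{good}}Q_{ij}^2(1-Q_{ij}^2)=O(\beta)n\text{ .}\]
Call a good pair \emph{tight} if $Q_{ij}^2\geq1-\sqrt\beta$. It follows that, for some fixed $(s,r)$, the expected number of tight pairs is at least $(1-O(\sqrt\beta))n$.

For a tight pair, $v_i\tilde u_j$ takes one value with conditional probability $1-O(\sqrt\beta)$. If two tight pairs shared an index, their other two indices would be bad, provided that $\tau$ is small. So the tight pairs form a partial matching, which we extend to a permutation $\sigma$. Returning to bits, we obtain
\[H(v+u\circ\sigma\,|\,F)\leq n\bigl(h(O(\sqrt\beta))+O(\sqrt\beta)+h(\tau^6)\bigr)\text{ .}\]
This proves the lemma for sufficiently small $\tau$.
\end{proof}

\begin{definition}
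A sampling channel of dimension $d$ maps a letter $(a,b)\in\F^d\times\F^d$ to $(\omega,A_\omega(a,b))$. Here the pattern $\omega$ is drawn from a rational distribution on a finite set, independently of the input and anew for each use, and each $A_\omega$ is linear. For a random word $X=(a,b)$ of $n$ letters, $\HH(X)$ is the entropy of the output given the patterns, and $D(X):=\df(a)+\df(b)$.
\end{definition}

\begin{theorem}\label{samplingthm}
From a Turing machine $\MM$ and an integer $k\geq1$ one can compute a sampling channel, of some dimension $d$, and a rational $\xi\in[0,2d]$ with the following properties.

1) If $\MM$ halts, then for every $k$ there are $n$ and a random word $X$ of $n$ letters with $D(X)=0$ and $\HH(X)\leq n\xi$.

2) If $\MM$ does not halt, then there are $k$ and $\Gamma>0$ such that, for all $n$ and all random words $X$ of $n$ letters,
\begin{equation}\label{gap}
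\HH(X)+\tfrac12D(X)\geq n(\xi+\Gamma)\text{ .}
\end{equation}
\end{theorem}

Our source of undecidability is the following result. It is \cite[Theorems 7.3 and 7.4]{BCLV} together with \cite[Theorem 2.31]{BCV}; see also \cite[Proposition 2]{Xiao}.

\begin{lemma}[Undecidability of Subgroup Tests]\label{bclv}
From $\MM$ one can compute a finite subset $\mathsf K$ of a finitely generated free group and a function $f$ from the subsets of $\mathsf K$ to $[0,1]\cap\mathbb{Q}$ with the following property. Define the score of an action of the free group on $[n]$ as $\frac1n\sum_xf(\{w\in\mathsf K:wx=x\})$. If $\MM$ halts, some action has score $1$. Otherwise the supremum of the scores, over all $n$ and all actions, is less than $1$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{samplingthm}]
We proceed in six steps.

\step{i) Reduction to Coincidences of Permutations}

A \emph{gadget} carries two unknown permutations $\pi_1,\pi_2$ of $[n]$. Its three \emph{arrows} are $\pi_1$, $\pi_2$ and $\pi_2\pi_1$. A \emph{test} $T$ is a set of arrows from distinct gadgets, with a rational weight $c_T$. The value of an assignment $\pi$ of permutations to all gadgets is
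\[\val(\pi):=\sum_Tc_T\cdot\frac1n\bigl|\{x:\pi_\alpha(x)\text{ is the same for all }\alpha\in T\}\bigr|\text{ .}\]
We construct gadgets, tests and a rational $c^*$ such that some assignment has value $c^*$ if $\MM$ halts, and $\sup_{n,\pi}\val(\pi)<c^*$ otherwise. In addition:
\begin{itemize}
\item[($*$)] Every test involves at least three gadgets, and the set of gadgets of a test is not contained in that of another test.
\end{itemize}

Expand $f(\mathsf B')=\sum_{\mathsf B\subset\mathsf B'}c_{\mathsf B}$. Let $\hat{\mathsf K}$ consist of $1$, the generators, their inverses, and all subwords of words in $\mathsf K$. To \emph{tie} two arrows means to add a test of weight $\Lambda$ which consists of these two arrows and the first arrow of a new gadget that is used nowhere else. We introduce:
\begin{itemize}
\item for each $w\in\hat{\mathsf K}$, a gadget whose first arrow we call $\sigma_w$;
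\item for all $w_1,w_2\in\hat{\mathsf K}$ with $w_2w_1\in\hat{\mathsf K}$, a gadget whose three arrows are tied to $\sigma_{w_1}$, $\sigma_{w_2}$ and $\sigma_{w_2w_1}$;
\item for each $\mathsf B\subset\mathsf K$, a test of weight $c_{\mathsf B}$ made of the first arrows of $|\mathsf B|+3$ new gadgets. Three of these arrows are tied to $\sigma_1$, and the others are tied to the $\sigma_w$ with $w\in\mathsf B$, one to each.
\end{itemize}
Property ($*$) is clear. Let $N_0$ be the number of ties. Every action gives an assignment whose value is $\Lambda N_0$ plus its score. Conversely, take any assignment, and let $\epsilon$ be the sum over all ties of the fraction of points at which the tie fails. Each relation $\sigma_{w_2}\sigma_{w_1}=\sigma_{w_2w_1}$ fails on a fraction of at most $\epsilon$. In particular this bounds the distance of $\sigma_1$ from the identity. By induction on the length, $\sigma_w$ differs on a fraction of at most $(3|w|+1)\epsilon$ from $w$ in the action defined by the generators' arrows. So the value is at most $\Lambda N_0-\Lambda\epsilon+C_0\epsilon$ plus the score of this action, with a computable $C_0$ which does not depend on $\Lambda$. We take $\Lambda:=C_0+1$ and $c^*:=\Lambda N_0+1$.

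\step{ii) Definition of the Sampling Channel}

Number the gadgets $G=1,\dots,N$ and put $d:=2N$. A letter consists of $a=(u_G,u'_G)_G$ and $b=(v_G,v'_G)_G$. A \emph{probe} is a linear form of the letter. The pattern says which probes are sampled, and the output contains their values. Each gadget has five \emph{basic} probes, with the following sampling rates:
\[\begin{array}{c|ccccc}
\text{probe}&u&v&u'&v'&u+u'\\\hline
\text{rate}&p_G&p_G&p_G^3&p_G^3&p_G^7
\end{array}\qquad p_1:=\frac1{100}\text{ ,}\quad p_{G+1}:=p_G^7\text{ .}\]
Let $P_0$ be the law under which all basic probes are sampled independently at these rates, and $\E_0$ its expectation. For a set $A$ of basic probes of one gadget, $\rk(A)$ is the dimension of its span after the identifications $v=u$ and $v'=u'$. Let $\rho_G$ be the expected rank of the sampled set of gadget $G$, and $\rho:=\sum_G\rho_G\in(0,d]$.

Each arrow has a \emph{start} probe and an \emph{end} probe. These are $(v,u)$ for $\pi_1$, $(u',v')$ for $\pi_2$, and $(v,v')$ for $\pi_2\pi_1$. For an arrow $\alpha$, let $k_\alpha$ indicate that its start probe lies in the span of the sampled set of its gadget, after the identifications. Let $\chi_\alpha$ be the indicator that its end probe is sampled, minus the rate of that probe. Then
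\[\lambda_\alpha:=\E_0[k_\alpha\chi_\alpha]>0\text{ .}\]
Indeed $k_\alpha$ is monotone, and the end probe decides its value if nothing else is sampled (first two arrows) or if only $u+u'$ is sampled (third arrow).

In our channel, the pattern of the basic probes has the density
\begin{equation}\label{density}
1+\eta\sum_Tc_T\prod_{\alpha\in T}\frac{\chi_\alpha}{\lambda_\alpha}
\end{equation}
with respect to $P_0$, where the rational $\eta>0$ is so small that (\ref{density}) is positive. By ($*$), the patterns of any two gadgets have the same joint law as under $P_0$.

Finally, each test $T$ has a \emph{test probe}, the sum of the start probes of its arrows. The test probes are sampled with probability $\delta$, independently of each other and of the basic probes. We write $\HH_\delta$ for the resulting $\HH$ and put
\[\nu:=\sum_T\Bigl(1-\prod_{\alpha\in T}\E_0k_\alpha\Bigr)\text{ ,}\qquad\xi:=\rho+\delta(\nu-\eta c^*)\text{ ,}\qquad\delta:=\frac1{k+k_0}\text{ ,}\]
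where $k_0\in\mathbb N$ is chosen so that $\xi\in[0,2d]$ for all $k$. Only $\delta$ and $\xi$ depend on $k$.

\step{iii) Words Defined by Permutations}

For an assignment $\pi$ on $[n]$ define $X^\pi$ as follows. The string $a$ is uniform, and in each gadget $v(x)=u(\pi_1x)$ and $v'(\pi_2x)=u'(x)$, where the argument denotes the position. Then $D(X^\pi)=0$. Every probe is a linear form of $a$, and $\HH_\delta(X^\pi)$ is the expected rank of the sampled forms.

The space of linear forms is the direct sum of \emph{cells}, each spanned by $u_G(y)$ and $u'_G(y)$ for one $G$ and one $y$. A cell contains exactly one copy of each basic probe of its gadget, and these copies are sampled independently. Hence $\HH_0(X^\pi)=n\rho$. The start probe of $\alpha$ at $x$ and the end probe of $\alpha$ at $\pi_\alpha(x)$ lie in the same cell.

The test probe of $T$ at $x$ lies in the span of the sampled basic probes if and only if each of its summands does. To compute the probability, we integrate out all gadgets not involved in $T$. By ($*$), only the term of $T$ survives in (\ref{density}). We expand the product of the densities over the $n$ positions. Under $P_0$, a factor $\chi_\alpha$ at a position other than $\pi_\alpha(x)$ has mean zero and is independent of all other factors. So the probability equals
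\[\prod_{\alpha\in T}\E_0k_\alpha+\eta c_T\cdot\mathbf 1\bigl[\pi_\alpha(x)\text{ is the same for all }\alpha\in T\bigr]\text{ .}\]
A sampled test probe outside this span adds at most $1$ to the rank. It adds exactly $1$ if no other sampled test probe has a summand in one of its cells. Each test has at most one probe with a summand in a given cell. Thus, with a constant $C_1$ depending only on the system of tests,
\begin{equation}\label{ideal}
-C_1\delta^2\leq\frac1n\HH_\delta(X^\pi)-\rho-\delta\bigl(\nu-\eta\val(\pi)\bigr)\leq0\text{ .}
\end{equation}
This proves 1).

\step{iv) A Lower Bound for Arbitrary Words}

Consider one gadget, with $p=p_G$ and arbitrary random $u,u',v,v'\in\F^n$. Put
\[D:=\df(u,u')+\df(v,v')\text{ ,}\qquad\Delta:=H(v|u)\text{ ,}\qquad\Delta':=H(v'|u')\text{ .}\]
Sample the five probes independently at five arbitrary rates, and let $\Psi$ be the entropy of the sample minus $n$ times the expected rank. By Lemma \ref{mask}, $\Psi$ is concave in each rate separately. At the corner of $[0,1]^5$ which corresponds to a set $A$ of probes, it equals $\Psi(A)=H(X_A)-n\rk(A)$, where $X_A$ lists the probes in $A$ at all positions. We have $\Psi(\emptyset)=0$ and
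\begin{equation}\label{corners}
\Psi(A)\geq-D+\begin{cases}
\Delta&\text{if }A=\{u,v\}\text{ ;}\\
\Delta'&\text{if }A=\{u',v'\}\text{ ;}\\
0&\text{if }A\subset\{u,v\}\text{ ;}\\
-\Delta&\text{if }u+u'\notin A\text{ ;}\\
-\Delta-\Delta'&\text{for all }A\text{ .}
\end{cases}
\end{equation}
The first three cases are immediate. For the last, replace $v$ by $u$ and $v'$ by $u'$, which costs at most $H(u|v)\leq\Delta+\df(v)$ and $H(u'|v')\leq\Delta'+\df(v')$. For the fourth, pass to a subset of $A$ of the same rank with $\rk(A)$ elements. The only subsets that need an argument are $\{v,u'\}$ and $\{u,v'\}$, and there $H(v,u')\geq H(u,u')-H(u|v)$ and $H(u,v')\geq H(v,v')-\Delta$.

Let $Y_G$ be the sample of the gadget at the rates of our channel. By separate concavity, $\Psi$ is at least $\sum_AP_0(A)\Psi(A)$ at these rates. We insert (\ref{corners}). The coefficient of $D$ is at least $-3p$, that of $\Delta$ is at least $0.9p^2-3p^3$, and that of $\Delta'$ is at least $0.9p^6-p^7$. Hence
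\begin{equation}\label{one}
H(Y_G)\geq n\rho_G-3pD+\tfrac12p^6(\Delta+\Delta')\text{ .}
\end{equation}
Here and below, entropies of samples are conditional on the patterns.

Now let $X=(a,b)$ be arbitrary, and let $X_{<G}=(a_{<G},b_{<G})$ be its part in the gadgets before $G$. Let $D_G$ and $\Delta_G$ be the quantities $D$ and $\Delta+\Delta'$ of gadget $G$, conditional on $X_{<G}$. Put $\Sigma_G:=\sum_{G'<G}\Delta_{G'}$. The chain rule gives $H(b_{<G}|a_{<G})\leq\Sigma_G$, and thus $H(a_{<G}|b_{<G})\leq\Sigma_G+\df(b_{<G})$. Therefore
\[D_G\leq\df(a_G|a_{<G})+\df(b_G|b_{<G})+2\Sigma_G+\df(b_{<G})\leq D(X)+2\Sigma_G\text{ .}\]
We apply (\ref{one}) conditionally on $X_{<G}$ and use $\sum_G3p_G\leq\frac14$ and $\sum_{G>G'}6p_G\leq\frac14p_{G'}^6$. This gives
\begin{align}
\HH_0(X)=\sum_GH(Y_G|Y_{<G})&\geq\sum_GH(Y_G|X_{<G})\notag\\
&\geq n\rho-\frac14D(X)+\frac14\sum_Gp_G^6\Delta_G\text{ .}\label{base}
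\end{align}
The proof used only that the patterns are independent of $X$ and that the pattern of each single gadget has its law under $P_0$. It applies equally to an initial segment of the gadgets.

\step{v) Words Which Almost Attain the Bound}

Assume that $\MM$ does not halt and that 2) is false. Then for every $k$ there are $n$ and $X$ with
\begin{equation}\label{contra}
\HH_\delta(X)+\tfrac12D(X)<n(\xi+\delta^2)\text{ .}
\end{equation}
We let $k\to\infty$, so that $\delta\to0$, and write $o(n)$ for $n$ times a null sequence. As $\HH_0\leq\HH_\delta$, we have $\HH_0(X)+\frac12D(X)\leq n\rho+o(n)$. By (\ref{base}), $D(X)$ and all $\Delta_G$ are $o(n)$, and hence so are all $D_G$. Each term of the two sums in (\ref{base}) is then at least $n\rho_G-o(n)$, so that
\begin{equation}\label{tight}
H(Y_G|Y_{<G})=n\rho_G+o(n)\text{ ,}\qquad H(Y_G|X_{<G})=n\rho_G+o(n)\text{ .}
\end{equation}

Next we remove the conditioning. Let $I_G:=I(Y_G;X_{<G})$. By (\ref{tight}), $I_G=I(Y_G;Y_{<G})+o(n)$. Condition on $Y_G$ and on the pattern of gadget $G$. The patterns of the earlier gadgets remain independent of $X$. Each of them keeps its law, because the patterns of two gadgets are independent. So (\ref{base}) applies to the earlier gadgets and gives
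\[H(Y_{<G}|Y_G)\geq n\sum_{G'<G}\rho_{G'}-\tfrac14\bigl(D(X)+2I_G\bigr)\text{ .}\]
By (\ref{tight}) this means $I(Y_G;Y_{<G})\leq\frac12I_G+o(n)$. Hence $I_G=o(n)$ and $H(Y_G)=n\rho_G+o(n)$.

Now (\ref{one}), without conditioning, shows $\Delta+\Delta'=o(n)$ for each gadget. By (\ref{corners}), $\Psi\geq-o(n)$ at all corners, and thus on all of $[0,1]^5$. Moreover $\Psi=o(n)$ at a fixed interior point. A non-negative concave function $\phi$ on $[0,1]$ satisfies $\phi(s)\geq\min\{s,1-s\}\max\phi$. Using this in each variable, we find that $\Psi=o(n)$ uniformly on $[0,1]^5$. Setting three rates to zero shows that all pairs $(u_G,v_G)$ and $(u'_G,v'_G)$ satisfy (\ref{bilinear}) with $\epsilon\to0$.

\step{vi) Extraction of an Assignment}

We apply Lemma \ref{rigid} to these $2N$ pairs, generating the variables $F$ independently given $X$. Let $\Theta$ consist of all the $F$ and all the differences $v+u\circ\sigma$. Then $I(\Theta;X)=o(n)$, and so $\df(a|\Theta)=o(n)$. Given a value of $\Theta$, the string $b$ is an affine function of $a$ whose linear part is that of some $X^\pi$. The conditional entropy of any family of probes is then at least its rank minus the conditional deficiency of $a$.

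Let $c':=\sup\val(\pi)<c^*$, and fix $\delta_0\in(0,1)$ with $C_1\delta_0<\eta(c^*-c')$. By (\ref{ideal}),
\[\HH_{\delta_0}(X)\geq n\bigl(\rho+\delta_0(\nu-\eta c')-C_1\delta_0^2\bigr)-o(n)\text{ .}\]
By Lemma \ref{mask}, $\HH_\delta(X)$ is concave in $\delta$. As $\HH_0(X)\leq n\rho+o(n)$, we get for $\delta\leq\delta_0$
\[\frac{\HH_\delta(X)-\HH_0(X)}{\delta}\geq\frac{\HH_{\delta_0}(X)-\HH_0(X)}{\delta_0}\geq n(\nu-\eta c'-C_1\delta_0)-o(n)\text{ .}\]
On the other hand, $\HH_0(X)+\frac12D(X)\geq n\rho$ by (\ref{base}). So by (\ref{contra}) the left side is less than $n(\nu-\eta c^*+\delta)$. For large $k$ this contradicts the choice of $\delta_0$, and 2) is proved.
\end{proof}

\subsection{Secure Message Transmission With a Secret Key}\label{main}

We come to the main result. The word $X=(a,b)$ will be noise which the sender generates. The string $a$ disturbs the eavesdropper in state $1$, the string $b$ disturbs her in state $2$, and the legal receiver is disturbed by the output of the sampling channel. Entropies are converted into rates by uniform shifts of the input, in the spirit of \cite{Shor}.

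If the jammer mixes the states, the eavesdropper meets parts of both $a$ and $b$. These parts overlap when $b$ is a rearrangement of $a$, and she gains information. We compensate for this with a further input $c$. It carries noise from a code of rate $\frac12$, which hides disproportionately much when only a part of it is seen. The legal receiver needs $c$ in state $1$, and this keeps the sender from putting more noise into it. A last input $x$, which the eavesdropper always sees and which is paid for with key, compensates the legal receiver for mixed states.

\begin{theorem}\label{mainthm}
Let $g>0$ be rational. There is no algorithm which, given $\WW\in\mathfrak{C}$ and a rational $R$, halts if and only if $C_{key}(\WW;g)<R$. In particular, no algorithm computes $C_{key}(\WW;g)$ to a prescribed accuracy for all $\WW\in\mathfrak{C}$.
\end{theorem}

\begin{proof}
Let $\MM$ be a Turing machine, and let $k$, $L$ and $\ell\geq g$ be positive integers.

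\step{i) Construction of the Channel}

Take $\ell$ independent copies of the sampling channel of Theorem \ref{samplingthm} and regard them as one sampling channel. Statements 1) and 2) remain true when $d$, $\xi$ and $\Gamma$ are multiplied by $\ell$. We use these letters for the new values, so that $g\leq d$. Put
\[\bar\rho:=\E\operatorname{rank}A_\omega\in[0,2d]\text{ ,}\qquad\varphi:=\bar\rho-\xi\geq-2d\text{ ,}\qquad R_0:=3dL+\varphi+\frac d3>0\text{ .}\]
A \emph{pipe} of rational size $y\geq0$ takes $\lfloor y\rfloor+1$ bits, delivers them with probability $y/(\lfloor y\rfloor+1)$, and erases them otherwise. Its output has entropy at most $y$ given the erasure, with equality for a uniform input.

An input letter of $\WW$ consists of a switch $e\in\{0,1\}$, the inputs of two pipes, and
\[m=(m_1,\dots,m_L)\in(\F^{3d})^L\text{ ,}\quad a,b\in\F^d\text{ ,}\quad c\in\F^{2d}\text{ ,}\quad x\in\F^{6d}\text{ .}\]
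In each use the channel draws a pattern $\omega$ and a uniform $j\in[L]$. Let $m'_j$ be the first $2d$ bits of $m_j$. Both outputs contain $t$ and $e$, and in addition the following:
\[\begin{array}{l|l|l}
&\text{legal receiver}&\text{eavesdropper}\\\hline
e=0&\text{a pipe of size }R_0&\text{nothing}\\
e=1,\ t=1&m,\ c,\ \text{a pipe of size }2d+\varphi&x,\ j,\ m_j+(a,c)\\
e=1,\ t=2&m,\ x,\ \omega,\ A_\omega(a,b)&x,\ j,\ m'_j+(b,0)
\end{array}\]
The switch arrives without noise in both states, so the legal link is not symmetrizable. Thus $\WW\in\mathfrak{C}$, and $\WW$ and $R_0$ can be computed from $(\MM,k,L,\ell)$. We call a position \emph{active} if $e=1$. By $Z'$ we denote the eavesdropper's last entries $m_j+(a,c)$ or $m'_j+(b,0)$ at the active positions.

\step{ii) An Achievable Rate When $\MM$ Halts}

We show that, for all $k$, $L$ and $\ell\geq g$,
\begin{equation}\label{lower}
C_{key}(\WW;g)\geq R_0+\tfrac23g\text{ .}
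\end{equation}
We use $n$ positions, of which the first $n'=ng/(4d)$ are active. Concatenating independent copies of the word in Theorem \ref{samplingthm}, we find arbitrarily large $n$ for which there is a word $X$ of $n'$ letters with $D(X)=0$ and $\HH(X)\leq n'\xi$.

A uniformly random binary matrix falls short of full rank by at least $s$ with probability at most $4\cdot2^{-s^2}$. A union bound over the $2^{n'}$ sets of positions, with $s=\lceil2\sqrt{n'}\rceil$, yields a linear code in $(\F^{2d})^{n'}$ of dimension at most $dn'$ with the following property. Its projection to any set of $yn'$ positions has dimension
\begin{equation}\label{mds}
dn'\min\{2y,1\}-o(n)=dn'\bigl(y+\min\{y,1-y\}\bigr)-o(n)\text{ .}
\end{equation}

Let $U$ consist of the following independent parts: uniform inputs of the pipes, and on the active positions uniform strings $m$, $a^0$, $b^0$, $c^0$ and a string $x$ made of three uniform codewords. The remaining inputs are
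\[(a,b)=(a^0,b^0)+X\text{ ,}\qquad c=c^0+\hat c\text{ ,}\]
where $\hat c$ is a uniform codeword, and $U$, $X$, $\hat c$ are independent.

Fix any state sequence. Let $qn'$ be the number of active positions in state $2$, and $\mu:=\min\{q,1-q\}$. The independent parts of the legal output contribute additively to its mutual information with $U$. Divided by $n'$, and up to $o(1)$, the contributions of the active positions are at least
\[\begin{array}{c|c|c|c|c}
m&\text{pipe}&c&x&A_\omega(a,b)\\\hline
3dL&(1-q)(2d+\varphi)&d(1-q-\mu)&3d(q+\mu)&q\varphi-2d\mu
\end{array}\]
The entries for $c$ and $x$ follow from (\ref{mds}). For the last entry let $\varphi':=\bar\rho-\HH(X)/n'$, so that $\varphi\leq\varphi'$ and $0\leq\varphi'\leq2d$. The contribution is non-negative, and it is at least $q\bar\rho-\HH(X)/n'=\varphi'-(1-q)\bar\rho$. Using the first bound for $q\leq\frac12$ and the second for $q\geq\frac12$, we see that it is at least $q\varphi'-2d\mu$.

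The five entries add up to $3dL+\varphi+3d=R_0+\frac83d$, whatever $q$ is. Each inactive position contributes $R_0$. Since the receiver sees the states, the minimum in $I_B(U)$ is attained at a fixed state sequence. Hence
\[I_B(U)\geq nR_0+\tfrac83dn'-o(n)=n\bigl(R_0+\tfrac23g\bigr)-o(n)\text{ .}\]

The eavesdropper's information is at most $H(x)+\df(Z'|U,j)$, and $H(x)\leq3dn'$. The string $Z'$ has $dn'(3-q)$ bits. Given $U$ and $j$, it contains the first half of $X$ at the positions in state $1$ and the second half at the positions in state $2$. As $D(X)=0$, this has entropy at least $dn'(1-\mu)$. It also contains $\hat c$ at the positions in state $1$, which adds $dn'(1-q+\mu)-o(n)$. So $\df(Z'|U,j)\leq dn'+o(n)$, and
\[I_E(U)\leq4dn'+o(n)=ng+o(n)\text{ .}\]
Now Lemma \ref{formula} gives (\ref{lower}).

\step{iii) A Converse When $\MM$ Does Not Halt}

Choose $k$ such that (\ref{gap}) holds, and $L\geq8d/\Gamma$. Put
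\[\kappa:=\frac{\Gamma}{8d+\Gamma}\text{ ,}\qquad\varepsilon:=\log\bigl(1+2^{-\Gamma/2}\bigr)\text{ .}\]
The choices of $k$ and $L$ and the number $\kappa\in(0,1)$ depend neither on $\ell$ nor on $g$, whereas $\varepsilon\to0$ for $\ell\to\infty$.

Let $n$ and $U$ be arbitrary. For $t=1,2$, let $Y_t$, $Z_t$ and $Z'_t$ refer to the constant state sequence $(t,\dots,t)$. We claim that
\begin{equation}\label{linear}
(1+\kappa)I(U;Y_1)+\sum_{t=1}^2\bigl(I(U;Y_2)-I(U;Z_t)\bigr)\leq n\bigl((3+\kappa)R_0+2\varepsilon\bigr)\text{ .}
\end{equation}

Assume first that the switches are deterministic, with $n'$ active positions. The letters $m,a,b,c,x,j$ now denote the strings on these positions. Put $\Theta:=(U,x,m)$. Let $\HH(a,b|\Theta)$ be the average of $\HH$ over the conditional distributions of $(a,b)$ given $\Theta$. Since $I(U;c|m)\leq\df(c|\Theta)$,
\begin{align}
I(U;Y_1)&\leq(n-n')R_0+n'(3dL+2d+\varphi)+\df(c|\Theta)\notag\\
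&=nR_0+\tfrac53dn'+\df(c|\Theta)\text{ .}\label{y1}
\end{align}
The string $x$ is a part of $Y_2$ and of $Z_t$, so we may condition on it in $I(U;Y_2)-I(U;Z_t)$. We have
\begin{align*}
I(U;Y_2|x)&\leq(n-n')R_0+3dLn'-\df(m|x)-H(m|U,x)\\
&\qquad+n'\bar\rho-\HH(a,b|\Theta)\text{ ,}\\
I(U;Z_t|x)&=\df(Z'_t|U,x,j)-\df(Z'_t|x,j)\\
&\geq\df(Z'_t|\Theta,j)-H(m|U,x)-\df(Z'_t|x,j)\text{ .}
\end{align*}
Each of the $Ln'$ blocks of $m$ is selected by $j$ with probability $1/L$. By Shearer's inequality \cite{She}, the selected blocks carry on average at least the fraction $1/L$ of the entropy of $m$. We apply this conditionally on $(x,a,b,c)$ and get
\[\df(Z'_t|x,j)\leq\df(Z'_t|x,a,b,c,j)\leq\frac{\df(m|x,a,b,c)}L\leq\frac{\df(m|x)+4dn'}L\text{ .}\]
Therefore
\begin{equation}\label{y2}
I(U;Y_2)-I(U;Z_t)\leq nR_0-\frac{dn'}3+n'\xi-\HH(a,b|\Theta)-\df(Z'_t|\Theta,j)+\frac{4dn'}L\text{ .}
\end{equation}
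Here
\[\df(Z'_1|\Theta,j)\geq\df(a|\Theta)+\df(c|\Theta)\text{ ,}\qquad\df(Z'_2|\Theta,j)=\df(b|\Theta)+dn'\text{ .}\]
We add (\ref{y1}) and both instances of (\ref{y2}). The term $\df(c|\Theta)$ cancels, and the sum is at most
\[3nR_0+2n'\xi-2\HH(a,b|\Theta)-\df(a|\Theta)-\df(b|\Theta)+\frac{8dn'}L\leq3nR_0-\Gamma n'\text{ ,}\]
where we applied (\ref{gap}) for each value of $\Theta$. Also, (\ref{y1}) alone gives $I(U;Y_1)\leq nR_0+4dn'$.

Now let the switches be random, and let $yn$ be the expected number of active positions. All outputs contain the switches. Conditioning on them does not change $I(U;Y_2)-I(U;Z_t)$, and it lowers $I(U;Y_1)$ by at most $nh(y)\leq n(\Gamma y/2+\varepsilon)$. Thus
\begin{align*}
I(U;Y_1)+\sum_t\bigl(I(U;Y_2)-I(U;Z_t)\bigr)&\leq n\bigl(3R_0-\Gamma y/2+\varepsilon\bigr)\text{ ,}\\
I(U;Y_1)&\leq n\bigl(R_0+(4d+\Gamma/2)y+\varepsilon\bigr)\text{ .}
\end{align*}
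Adding $\kappa$ times the second inequality to the first proves (\ref{linear}).

The number $\min\{I_B(U),I_B(U)-I_E(U)+ng\}$ is at most $I(U;Y_1)$, and at most $I(U;Y_2)-I(U;Z_t)+ng$ for both $t$. So (\ref{linear}) and Lemma \ref{formula} give
\begin{equation}\label{upper}
C_{key}(\WW;g)\leq R_0+\frac{2g+2\varepsilon}{3+\kappa}\text{ .}
\end{equation}
For large $\ell$ this is less than $R_0+\frac23g$.

\step{iv) Reduction from the Halting Problem}

Suppose that an algorithm as in the theorem exists. Given $\MM$, we run it in parallel on the channels for all $(k,L,\ell)$, each with $R=R_0+\frac23g$. By (\ref{lower}) and (\ref{upper}), one of these runs halts if and only if $\MM$ does not halt. The machines which do not halt would then be recursively enumerable, which is false. Finally, an algorithm which computes $C_{key}$ to any prescribed accuracy would detect every strict inequality $C_{key}<R$.
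\end{proof}

\section{Further Code Concepts and Applications}\label{further}

\subsection{Communication With Other Resources}

The result does not depend on the details of Definition \ref{keydef}, and it has a version without a key. Let $C_{leak}(\WW;g)$ be the supremum of the rates that are achievable with a stochastic encoder and no shared randomness, when the secrecy condition is relaxed to
\[\limsup_{n\to\infty}\frac1n\max_{t^n}I(M;Z_{t^n})\leq g\text{ .}\]
This function describes the rate-equivocation tradeoff of \cite{Wyn} and \cite{CK} under jamming.

\begin{corollary}\label{variants}
The bounds (\ref{lower}) and (\ref{upper}), and hence Theorem \ref{mainthm}, remain true

1) if Definition \ref{keydef} is changed by requiring only $\frac1nI(M;Z_{t^n})\to0$, or by granting unlimited additional common randomness which the eavesdropper knows and the jammer does not, or both;

2) for $C_{leak}(\WW;g)$ in place of $C_{key}(\WW;g)$.
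\end{corollary}

\begin{proof}
1) The changes can only increase the capacity, so (\ref{lower}) holds. With $U=(M,K)$ we still have $I(U;Y_t)\geq nR-o(n)$ and $I(U;Z_t)\leq ng+o(n)$, conditionally on the additional randomness. Inequality (\ref{linear}) holds for each of its values, and averaging gives (\ref{upper}).

2) We show that $C_{leak}=\sup_nC_n$ for the channels of Theorem \ref{mainthm}. The converse of Lemma \ref{formula} applies with $U=M$. For achievability take $R$ and $R'$ as in its proof. If $R\leq g$, we use a random code of rate $R$, and the condition on the leakage holds trivially. If $R>g$, we write the message as a pair $(\gamma,j)$ with rates $g$ and $R-g$ and use the words $u^n(\gamma,j,l)$. Since $R+R'<I_B$, the receiver can decode all three indices. As before $j$ is secret, so the leakage is at most $ng+o(n)$.

In both cases we draw $n^2$ independent codebooks. By Hoeffding's inequality and a union bound, with high probability their average error is small for all state sequences, and in the second case each of them keeps $j$ secret. The sender picks one at random and announces its number through the switch, using $O(\log n)$ further positions.
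\end{proof}

\subsection{Some Applications}

The failure of (\ref{claimed}) can already be seen without a jammer. The following example agrees with the formulas of \cite{Yam} and \cite{KL}.

\begin{corollary}
There is a classical channel with one state, three inputs and a noiseless legal link for which $C_{key}(\WW;\frac23)<\min\{C_s+\frac23,C\}$.
\end{corollary}

\begin{proof}
Let $\mathbf{A}=\{1,2,3\}$, and let the eavesdropper learn only whether the input is $3$. Then $C=\log3$ and $C_s\geq1$, so the right side is $\log3$. Let $p$ be the input distribution averaged over the $n$ positions. Then $I(U;Y)\leq nH(p)$ and $I(U;Y)-I(U;Z)\leq H(Y|Z)\leq n(1-p(3))$. By Lemma \ref{formula},
\[C_{key}(\WW;\tfrac23)\leq\max_p\min\{H(p),\tfrac53-p(3)\}\text{ .}\]
The first term equals $\log3$ only for the uniform $p$, and there the second is $\frac43<\log3$.
\end{proof}

If the key rate is part of the input, even a rough estimate is impossible.

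\begin{corollary}
Let $\psi:\mathbb N\to\mathbb Q_{\geq0}$ be computable with $\psi(g)/g\to0$, for instance a constant. No algorithm, given $\WW\in\mathfrak{C}$ and a positive integer $g$, always returns a rational within $\psi(g)$ of $C_{key}(\WW;g)$. The same holds for the capacities in Corollary \ref{variants}.
\end{corollary}

\begin{proof}
Given $\MM$, search through all $(g,k,L,\ell)$ with $\ell\geq g$ for an answer below $R_0+\frac23g-\psi(g)$. If $\MM$ halts, there is none by (\ref{lower}). Otherwise, by (\ref{upper}) and $\varepsilon\leq1$, there are $k$ and $L$ for which the capacity lies below $R_0+\frac23g$ by at least $\frac{2\kappa}{3(3+\kappa)}g-1$. For large $g$ this exceeds $2\psi(g)$, so the search succeeds. Again the machines which do not halt would be recursively enumerable.
\end{proof}

Finally, the multi-letter formula of Lemma \ref{formula} cannot be truncated in any effective way.

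\begin{corollary}
Let $g>0$ be rational. There is no computable function $N(\WW,\epsilon)$ such that
\[\max_{n\leq N(\WW,\epsilon)}C_n(\WW;g)\geq C_{key}(\WW;g)-\epsilon\]
for all $\WW\in\mathfrak{C}$ and all rational $\epsilon>0$.
\end{corollary}

\begin{proof}
For fixed $n$, the quantities $I_B(U)$ and $I_E(U)$ depend only on the distribution of the conditional input law given $U$. Rounding this law to a finite grid in $P(\mathbf{A}^n)$ changes them by an amount that is controlled explicitly by the continuity of entropy. Hence $C_n(\WW;g)$ can be computed to any accuracy by a finite search. A computable $N$ would therefore contradict Theorem \ref{mainthm}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Ahl} R. Ahlswede, Elimination of correlation in random codes for arbitrarily varying channels, Z. Wahrscheinlichkeitstheorie verw. Gebiete, Vol. 44, 159--175, 1978.
\bibitem{AB} R. Ahlswede and V. Blinovsky, Classical capacity of classical-quantum arbitrarily varying channels, IEEE Trans. Inform. Theory, Vol. 53, 526--533, 2007.
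\bibitem{AKB} A. Ashikhmin, G. Kramer, and S. ten Brink, Extrinsic information transfer functions: model and erasure channel properties, IEEE Trans. Inform. Theory, Vol. 50, 2657--2673, 2004.
\bibitem{BBT} D. Blackwell, L. Breiman, and A. J. Thomasian, The capacities of certain channel classes under random coding, Ann. Math. Statist., Vol. 31, 558--567, 1960.
\bibitem{BCDN1} H. Boche, M. Cai, C. Deppe, and J. N\"otzel, Classical-quantum arbitrarily varying wiretap channel: Ahlswede dichotomy, positivity, resources, super-activation, arXiv:1307.8007.
\bibitem{BCDN2} H. Boche, M. Cai, C. Deppe, and J. N\"otzel, Classical-quantum arbitrarily varying wiretap channel: common randomness assisted code and continuity, arXiv:1606.01768.
\bibitem{BCDN} H. Boche, M. Cai, C. Deppe, and J. N\"otzel, Classical-quantum arbitrarily varying wiretap channel: secret message transmission under jamming attacks, arXiv:1702.03483.
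\bibitem{BSP} H. Boche, R. F. Schaefer, and H. V. Poor, Secure communication and identification systems --- effective performance evaluation on Turing machines, IEEE Trans. Inform. Forensics Security, Vol. 15, 2020.
\bibitem{BCLV} L. Bowen, M. Chapman, A. Lubotzky, and T. Vidick, The Aldous--Lyons conjecture I: subgroup tests, arXiv:2408.00110.
\bibitem{BCV} L. Bowen, M. Chapman, and T. Vidick, The Aldous--Lyons conjecture II: undecidability, arXiv:2501.00173.
\bibitem{She} F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer, Some intersection theorems for ordered sets and graphs, J. Combin. Theory Ser. A, Vol. 43, 23--37, 1986.
\bibitem{CK} I. Csisz\'ar and J. K\"orner, Broadcast channels with confidential messages, IEEE Trans. Inform. Theory, Vol. 24, 339--348, 1978.
\bibitem{CN} I. Csisz\'ar and P. Narayan, The capacity of the arbitrarily varying channel revisited: positivity, constraints, IEEE Trans. Inform. Theory, Vol. 34, 181--193, 1988.
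\bibitem{Cuff} P. Cuff, Distributed channel synthesis, IEEE Trans. Inform. Theory, Vol. 59, 7071--7096, 2013.
\bibitem{KL} W. Kang and N. Liu, Wiretap channel with shared key, Proc. IEEE Information Theory Workshop, Dublin, 2010.
\bibitem{Mon} A. Montanari, Estimating random variables from random sparse observations, European Trans. Telecommunications, Vol. 19, 385--403, 2008.
\bibitem{NWB} J. N\"otzel, M. Wiese, and H. Boche, The arbitrarily varying wiretap channel --- secret randomness, stability and super-activation, arXiv:1501.07439.
\bibitem{Shor} P. W. Shor, Equivalence of additivity questions in quantum information theory, Comm. Math. Phys., Vol. 246, 453--472, 2004.
\bibitem{WNB} M. Wiese, J. N\"otzel, and H. Boche, A channel under simultaneous jamming and eavesdropping attack --- correlated random coding capacities under strong secrecy criteria, arXiv:1410.8078.
\bibitem{Wyn} A. D. Wyner, The wire-tap channel, Bell System Tech. J., Vol. 54, 1355--1387, 1975.
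\bibitem{Xiao} M. Xiao, The uncomputability of quantum capacity, arXiv:2612.19998.
\bibitem{Yam} H. Yamamoto, Rate-distortion theory for the Shannon cipher system, IEEE Trans. Inform. Theory, Vol. 43, 827--835, 1997.
\bibitem{Gau} The uncomputability of Gaussian network capacity, preprint, arXiv:2612.51166.
\end{thebibliography}

\end{document}
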